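\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Periodic Patterns Decide the Stability of Irregular Sampling with Compactly Supported Prefilters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal on $\R^d$ passes through finitely many compactly supported $L^2$ prefilters, and the outputs are sampled. A sampling pattern is admissible if the corresponding translates of the prefilter functions form a Riesz sequence. We prove that if all periodic patterns are admissible, then so are all separated patterns, with bounds depending only on the prefilters and the separation. For a single prefilter it suffices to test lattices, and the condition says that its Fourier transform vanishes identically on no coset of a lattice. The result rests on a periodicity theorem valid in every dimension. Suppose that finitely many homogeneous convolution equations with compactly supported kernels are solved by a nonzero discrete measure with bounded weights and support of bounded density. Then they have such a solution which is periodic up to a character. A reconstruction formula for irregular samples follows. Splines, separable windows, derivative sampling and translational tiles serve as examples.
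\end{abstract}

\section{Introduction}
An acquisition device records inner products of its input with translates of a prefilter function $\varphi$ \cite{Unser}. Hammerich \cite{Ham} based a sampling theorem on this model, with a soft frequency cutoff in place of strict bandlimitation. It applies to the set $\mathbf{\Lambda}$ of sampling intervals $\lambda$ for which the translates $\varphi(\cdot-n\lambda)$ form a Riesz sequence. For a Gaussian prefilter every interval qualifies. For a B-spline prefilter the intervals $\frac12,\frac13,\frac14,\ldots$ have to be left out, because the samples resonate with the zeros of $\hat\varphi$. Such failures are easy to detect on a lattice, where the criteria of Ron \cite{Ron} and of Jia and Micchelli \cite{JM} reduce the matter to periodic zeros of $\hat\varphi$. This raises the question whether irregular sampling can fail for a prefilter for which regular sampling never does.

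We show that for compactly supported prefilters it cannot, in any dimension. If $\varphi\in L^2(\R^d)$ has compact support and its translates along every lattice form a Riesz sequence, then so do its translates along every separated set. The same holds for a bank of $s$ such prefilters, as used in multichannel sampling \cite{Pap}, with periodic patterns in place of lattices (Theorem \ref{stab}). The bounds are uniform over all patterns with a given separation. They are obtained by compactness and are not explicit.

The Ingham--Kahane inequalities \cite{Kah} give the Riesz property when $\hat\varphi$ has no zero on a ball that is large compared with the reciprocal separation. Certain classes of radial functions are treated in \cite{GMO}. For $d=s=1$ a linear dependence among translates is a measure with discrete support and discrete spectrum, and Ulanovskii and Zlotnikov \cite{UZ} studied stability for several families of generators in connection with such crystalline measures. Lev and Olevskii \cite{LO} proved that a crystalline measure on the line with separated support is a finite sum of modulated Dirac combs if its spectrum has bounded density. Nonperiodic crystalline measures with separated support exist \cite{KS}, and those with unit or positive integer weights have been classified \cite{OU}, \cite{Wei}, \cite{AK}. For $d\ge2$ or $s\ge2$ the spectrum of a dependence need not be discrete, so this theory does not apply. These cases are the main content of the paper.

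The result can also be read as a linear counterpart of the periodic tiling problem. Tilings of the line by a compactly supported function, along a set of bounded density, are finite unions of periodic sets \cite{KL}. In high dimension there are tiles with no periodic tiling \cite{GT}. We find that a nontrivial homogeneous relation with bounded complex weights, along a set of bounded density, can always be replaced by a periodic one.

Section 2 introduces the model and turns the Riesz condition into the absence of resonances. Section 3 shows that a resonance of a single prefilter obeys a finite difference equation. Section 4 extracts a discrete subgroup from such equations, and Section 5 constructs a periodic resonance. Section 6 contains the stability criterion, the sampling theorem and examples.

We write $B_r$ for the open ball of radius $r$ about $0$ in $\R^d$, and $\hat f(\xi)=(2\pi)^{-d/2}\int e^{-ix\cdot\xi}f(x)\,dx$. Lattices have full rank, and $L^*=\{\xi;\ \xi\cdot L\subseteq2\pi\Z\}$. A set is \textit{$\delta$-separated} if distinct points have distance at least $\delta>0$. It has \textit{bounded density} if the number of its points in a unit ball is bounded. We say that $\delta$-separated sets converge \textit{weakly} if their counting measures converge vaguely; with this convergence they form a compact metrizable space. A \textit{progression} is a set $x+\Z w$ with $w\ne0$.

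\section{Prefilters and Resonances}
Let $\varphi=(\varphi_1,\ldots,\varphi_s)$, where each $\varphi_j\in L^2(\R^d)$ has compact support in $B_R$. The $j$th prefilter maps $f\in L^2(\R^d)$ to
\[
 (\boldsymbol{P}_{\varphi_j}f)(x)=\langle f,\varphi_j(\cdot-x)\rangle ,
\]
and this output is sampled on a set $X_j$.

\begin{definition}
The pattern $X=(X_1,\ldots,X_s)$ is $\delta$-separated if each $X_j$ is. It is periodic if all $X_j$ are finite unions of cosets of one lattice. It is admissible if there are $A_1,A_2>0$ such that
\begin{equation}
 A_1\sum_{j,x}|c_{j,x}|^2\le\Big\|\sum_{j=1}^s\sum_{x\in X_j}c_{j,x}\,\varphi_j(\cdot-x)\Big\|^2\le A_2\sum_{j,x}|c_{j,x}|^2 \label{riesz}
\end{equation}
for all finitely supported coefficients.
\end{definition}
For a $\delta$-separated pattern the supports have bounded overlap. So the upper bound always holds, with $A_2$ depending only on $\varphi$ and $\delta$.

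A \textit{comb} is a measure $\mu=\sum_x\mu(x)\delta_x$ with weights in $\C^s$, or in $\C$, whose support has bounded density. It is \textit{bounded} if its weights are. Let $\F$ be the convolution ring of finitely supported scalar measures on $\R^d$, and let $\F(r)$ consist of those supported in $B_r$. Comparing lexicographically largest support points shows that $\F$ has no zero divisors. The ring $\F$ acts on combs componentwise, and for two $s$-tuples we put
\[
 [\varphi,\mu]=\sum_{j=1}^s\varphi_j*\mu_j .
\]
For a discrete subgroup $H\subseteq\R^d$ and $\theta\in\R^d$ let $\Delta_{H,\theta}=\sum_{x\in H}e^{i\theta\cdot x}\delta_x$.

\begin{definition}
A resonance of $\varphi$ is a bounded comb $\mu\neq0$ with $[\varphi,\mu]=0$. A Bloch comb is a comb $\nu=p*\Delta_{L,\theta}$, where $L$ is a lattice, $\theta\in\R^d$ and $p\in\F^s$.
\end{definition}
A Bloch comb is bounded and satisfies $\delta_l*\nu=e^{-i\theta\cdot l}\nu$ for $l\in L$. By Poisson summation,
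\begin{equation}
 [\varphi,p*\Delta_{L,\theta}]=0\quad\Longleftrightarrow\quad\sum_j\hat\varphi_j\hat p_j=0\ \mbox{ on }\theta+L^*. \label{poisson}
\end{equation}
The next statement is a form of Beurling's method of weak limits; compare \cite{GOR}.

\begin{proposition}\label{limit}
(a) If a family of $\delta$-separated patterns has no common lower bound $A_1$, then a weak limit of translates of members of the family carries a resonance.

(b) If a Bloch comb $\nu$ is a resonance, then the periodic pattern $(\supp\nu_j)_j$ is not admissible.
\end{proposition}
\textit{Proof.} (a) Let $f$ be the function in the middle of (\ref{riesz}), and consider the inequality
\begin{equation}
 \max_{j,x}e^{-2|x-t|/n}|c_{j,x}|^2\le n\int e^{-2|y-t|/n}|f(y)|^2\,dy. \label{local}
\end{equation}
Suppose that for some $n\in\mathbb{N}$ it holds for all patterns of the family, all $c$ and all $t\in\R^d$. Integrate over $t$. The right side becomes a constant times $\|f\|^2$. For each $j$ the balls $x+B_{\delta/2}$, $x\in X_j$, are disjoint, so the left side becomes at least $e^{-\delta/n}|B_{\delta/2}|\sum_x|c_{j,x}|^2$. This gives a common lower bound.

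Hence for every $n$ some data violate (\ref{local}). Translate and normalize them so that the maximum is attained at $x=0$ by a coefficient equal to $1$. The triangle inequality gives
\[
 |c_{j,x}|\le e^{|x|/n},\qquad\int e^{-2|y|/n}|f(y)|^2\,dy<\frac1n .
\]
Along a subsequence the patterns converge weakly, and the coefficients converge to the weights of a bounded comb $\mu$ with $\mu(0)\ne0$. The $\varphi_j$ have compact support and translation is continuous in $L^2$, so $f\to[\varphi,\mu]$ locally in $L^2$. Thus $[\varphi,\mu]=0$.

(b) Restrict $\nu$ to $B_n$. The sum of the squared weights is of order $n^d$. The corresponding function $f$ vanishes outside the shell $n-R\le|y|\le n+R$, so $\|f\|^2=O(n^{d-1})$. \eop

\section{Difference Equations}
In this section the weights of a comb may grow arbitrarily.

\begin{lemma}\label{small}
For every comb $\mu\ne0$ there is $\epsilon>0$ such that $h*\mu\ne0$ whenever $0\ne h\in\F(\epsilon)$.
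\end{lemma}
\textit{Proof.} Let every unit ball contain at most $N$ points of $\supp\mu$, and put $\epsilon=1/(2N)$. Suppose $h*\mu=0$, and let $v$ be the lexicographically largest point of $\supp h$. If $x\in\supp\mu$, the equation $(h*\mu)(x+v)=0$ yields a lexicographically larger point of $\supp\mu$ at distance less than $2\epsilon$ from $x$. After $N$ steps we have $N+1$ points in a unit ball, a contradiction. \eop

A comb may show infinitely many different local configurations. The following lemma says that finitely many of them control its difference equations, up to a factor of small support.

\begin{lemma}\label{finite}
Let $\mu$ be a comb, $r>0$ and $0<\epsilon\le\frac12$. There are finitely many translates $\mu^{(1)},\ldots,\mu^{(m)}$ of $\mu$ and $0\ne h_0\in\F(\epsilon)$ with the following property. If $\gamma\in\F(r)^s$ satisfies
\begin{equation}
 [\gamma,\mu^{(i)}]=0\ \mbox{ on }B_1,\qquad i=1,\ldots,m, \label{loceq}
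\end{equation}
then $[\gamma,h_0*\mu]=0$ on $\R^d$.
\end{lemma}
\textit{Proof.} Let $K$ be the closure of $B_{r+1}$ and put $\mu^t=\delta_t*\mu$. By bounded density there is $N$ such that for every $t$ we can write
\[
 \mu^t|_K=\sum_{n=1}^Nc_n(t)\,\delta_{x_n(t)},\qquad c_n(t)\in\C^s,\quad x(t)=(x_n(t))_n\in K^N,
\]
zero coefficients being allowed. Regard $v(t)=(c_n(t)\delta_{x_n(t)})_n$ as a vector in $\mathbb{K}^{sN}$, where $\mathbb{K}$ is the field of fractions of $\F$.

Give $K^N$ the distance $\max_n|x_n-y_n|$. For $y\in K^N$ and $\rho>0$ let $W(y,\rho)$ be the $\mathbb{K}$-span of those $v(t)$ for which $x(t)$ has distance less than $\rho$ from $y$. These spaces are finite-dimensional and nested in $\rho$. Hence $W(y,\rho)$ is constant on some interval $0<\rho\le\rho(y)$, where we take $\rho(y)\le\frac12$. Cover $K^N$ by finitely many open balls with centers $y^1,\ldots,y^M$ and radii $\rho(y^1),\ldots,\rho(y^M)$. Then choose $\rho_0>0$ smaller than these radii and smaller than $\epsilon/(sNM)$.

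Fix $l\le M$. Since $W(y^l,\rho(y^l))=W(y^l,\rho_0)$, this space has a basis $v(t_{l,1}),\ldots,v(t_{l,k})$, $k\le sN$, with every $x(t_{l,i})$ within $\rho_0$ of $y^l$. Multiply the $n$th block of coordinates by the unit $\delta_{-y^l_n}$. This does not change linear relations. Now the basis vectors have entries in $\F(\rho_0)$, and if $x(t)$ lies in the $l$th ball, then $v(t)$ has entries in $\F(\frac12)$.

Let $h_l$ be a nonzero $k\times k$ minor of the basis, with $h_l=\delta_0$ if $k=0$. Then $h_l\in\F(\epsilon/M)$, and $h_l$ does not depend on $t$. For $x(t)$ in the $l$th ball, Cramer's rule gives
\[
 h_l*v(t)=\sum_iq_i*v(t_{l,i}),\qquad q_i\in\F(\tfrac12+\epsilon/M).
\]
Undo the scaling, add up the $N$ blocks, and convolve with all $h_{l'}$, $l'\ne l$. Put $h_0=h_1*\cdots*h_M$ and let the $\mu^{(i)}$ enumerate the combs $\mu^{t_{l,i}}$. For every $t$ we obtain
\begin{equation}
 h_0*\mu^t=\sum_iq_i'*\mu^{(i)}\ \mbox{ on }B_r,\qquad q_i'\in\F(1). \label{patch}
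\end{equation}
The restriction to $K$ has been dropped here, because the value at a point of $B_r$ involves only weights in $B_{r+1}$.

Let $\gamma\in\F(r)^s$ satisfy (\ref{loceq}). By (\ref{patch}),
\[
 [\gamma,h_0*\mu](-t)=[\gamma,h_0*\mu^t](0)=\sum_i\big(q_i'*[\gamma,\mu^{(i)}]\big)(0)=0
\]
for every $t$. \eop

The next lemma passes from difference equations back to translates. Its proof is a dimension count on F{\o}lner sets, as in Tamari's proof of the Ore condition for group rings (see \cite{Bar}). Annihilating polynomials and dimension counts are also used in \cite{KaS} and \cite{AK}.

\begin{lemma}\label{count}
Let $\mu^{(1)},\ldots,\mu^{(m)},\nu$ be combs, $r>0$ and $0<\epsilon\le1$. Suppose that $[\gamma,\nu]=0$ for every $\gamma\in\F(r)^s$ satisfying (\ref{loceq}). Then there are $0\ne h\in\F(\epsilon)$ and $q_i\in\F$ such that
\[
 h*\nu=\sum_iq_i*\mu^{(i)}\ \mbox{ on }B_r .
\]
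\end{lemma}
\textit{Proof.} Choose a finite set $E=-E$ with $B_r\subseteq E+B_\epsilon$ that contains $0$ and all support points in $B_{r+1}$ of $\nu$ and of the $\mu^{(i)}$. Let $E_n=E+\cdots+E$, with $n$ summands, and $N_n=\#(E_n\cap B_r)$. Since $1\le N_n\le(n+1)^{\#E}$, the sequence $N_n$ does not grow exponentially. We may therefore fix $n$ with
\[
 s\,(N_{n+2}-N_n)<N_n/\#E .
\]
Put $T=E_{n+1}\cap B_\epsilon$. Then $E_n\cap B_r\subseteq E+T$, and so
\begin{equation}
 \#T>s\,(N_{n+2}-N_n). \label{dim}
\end{equation}

Let $U$ be the complex span of the restrictions to $B_r$ of the combs $\delta_v*\mu^{(i)}$, $v\in E_{n+1}\cap B_1$. For $v\in T$ let $\nu^v$ be the restriction of $\delta_v*\nu$ to $B_r$. All these measures are supported in $E_{n+2}\cap B_r$.

We claim that each $\nu^v$ agrees on $E_n\cap B_r$ with some $u^v\in U$. Every linear functional of the weights on $E_n\cap B_r$ has the form $u\mapsto[\gamma,u](0)$ with $\gamma$ supported in $E_n\cap B_r$. If it annihilates $U$, then $[\gamma,\mu^{(i)}]=0$ on $E_{n+1}\cap B_1$. At the other points of $B_1$ this holds automatically, by the choice of $E$. So $\gamma$ satisfies (\ref{loceq}), hence $[\gamma,\nu]=0$, and the functional annihilates $\nu^v$. The claim follows by finite-dimensional duality.

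The differences $\nu^v-u^v$, $v\in T$, are supported in $(E_{n+2}\setminus E_n)\cap B_r$. By (\ref{dim}) they are linearly dependent. The coefficients of a dependence are the weights of the required $h$. \eop

\begin{theorem}\label{diff}
Let $\varphi\ne0$ be a compactly supported distribution on $\R^d$, and let $\mu$ be a scalar comb with $\varphi*\mu=0$. Then $\gamma*\mu=0$ for some finitely supported measure $\gamma\ne0$.
\end{theorem}
\textit{Proof.} Let $\supp\varphi\subset B_R$ and apply Lemma \ref{finite} with $r=2R+1$. Suppose that (\ref{loceq}) has only the zero solution in $\F(r)$. Then Lemma \ref{count} applies to $\nu=\delta_0$ and gives $0\ne h\in\F(1)$ and $q\in\F$ with $h=q*\mu$ on $B_r$. It follows that $\varphi*h$ vanishes on $B_{R+1}$, which contains its support. This is impossible, since $\hat\varphi$ and $\hat h$ are nonzero entire functions. So (\ref{loceq}) has a solution $\gamma'\neq0$, and $\gamma=\gamma'*h_0$ annihilates $\mu$. \eop

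\section{Reduction to a Discrete Subgroup}
The support of a difference operator usually generates a dense subgroup of $\R^d$. We now show that a bounded comb solving such equations can be replaced by a character of a discrete subgroup. For a subgroup $\Gamma\subseteq\R^d$, let $\F_\Gamma$ be the ring of those elements of $\F$ that are supported in $\Gamma$.

\begin{proposition}\label{group}
Let $\Gamma\subseteq\R^d$ be a finitely generated subgroup, and let $a\ne0$ be a bounded scalar comb supported in $\Gamma$. There are a discrete subgroup $H\subseteq\Gamma$, possibly $\{0\}$, and $\theta\in\R^d$ such that:

(i) $\mathfrak{q}=\{\gamma\in\F_\Gamma;\ \gamma*\Delta_{H,\theta}=0\}$ is a prime ideal, and it contains every $\gamma\in\F_\Gamma$ with $\gamma*a=0$.

(ii) $H$ is covered by finitely many translates of a set $S\subseteq H$, every finite subset of which has a translate in $\supp a$.
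\end{proposition}
\textit{Proof.} Identify $\Gamma$ with $\Z^k$ by a choice of basis. Distances and scalar products refer to $\R^k$ unless stated otherwise. For a bounded function $b$ on $\Z^k$, let $b^\sharp(\omega)=\sum_nb(n)e^{-in\cdot\omega}$. This is a distribution on the torus $\mathbb{T}^k$, and we denote its support by $\spec b$. Put
\[
 I(b)=\{\gamma\in\F_\Gamma;\ \gamma^\sharp=0\mbox{ on }\spec b\}.
\]
If $\gamma*b=0$, then $\gamma\in I(b)$. Conversely, if $\gamma\in I(b)$, then a convolution power of $\gamma$ annihilates $b$. Indeed, a compactly supported distribution of order $N$ annihilates every smooth function whose derivatives up to order $N$ vanish on its support \cite[Theorem 2.3.3]{Hor}. We also use that bounded pointwise convergence $b_j\to b$ implies $b_j^\sharp\to b^\sharp$ as distributions.

\medskip\noindent\textbf{An extremal choice.} Let $\mathcal{S}$ be the class of bounded functions $b$ on $\Z^k$ such that $b(0)\ne0$, $I(b)\supseteq I(a)$, and every finite subset of $\supp b$ has a translate in $\supp a$. It contains a translate of $a$. Since $\F_\Gamma$ is Noetherian, the ideals $I(b)$, $b\in\mathcal{S}$, have a maximal member $I$. Among the $b\in\mathcal{S}$ with $I(b)=I$, choose one for which the real span $V\subseteq\R^k$ of $\supp b$ has least dimension. We claim that
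\begin{equation}
 \sup_{y\in V}\operatorname{dist}(y,\supp b)<\infty. \label{dense}
\end{equation}

\noindent\textbf{Exponential tilting.} Suppose instead that $y_j\in V$ and $\operatorname{dist}(y_j,\supp b)\to\infty$. Fix $0<\tau\le1$, and let $n_j\in\supp b$ maximize $|b(n)|e^{-\tau|n-y_j|}$. Then $|n_j-y_j|\to\infty$ and
\[
 \left|\frac{b(n_j+n)}{b(n_j)}\right|\le e^{\tau(|n_j+n-y_j|-|n_j-y_j|)},\qquad n\in\Z^k .
\]
Along a subsequence, $(n_j-y_j)/|n_j-y_j|$ tends to a unit vector $\eta_\tau\in V$, and the quotients $b(n_j+n)/b(n_j)$ tend to limits $c_\tau(n)$ with $|c_\tau(n)|\le e^{\tau\eta_\tau\cdot n}$. Put $b_\tau(n)=e^{-\tau\eta_\tau\cdot n}c_\tau(n)$, so that $|b_\tau|\le1=b_\tau(0)$.

Let $\gamma\in I$. A power of $\gamma$ annihilates $b$, and hence $c_\tau$. The same power of $e^{-\tau\eta_\tau\cdot n}\gamma(n)$ annihilates $b_\tau$. Consequently, for $\omega\in\spec b_\tau$,
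\[
 0=\gamma^\sharp(\omega-i\tau\eta_\tau)=\gamma^\sharp(\omega)-i\tau\,\eta_\tau\cdot\nabla\gamma^\sharp(\omega)+O(\tau^2),
\]
with a constant depending only on $\gamma$. Assume that $\gamma^\sharp$ is real on $\mathbb{T}^k$. Taking real and imaginary parts, we get
\begin{equation}
 |\gamma^\sharp|+|\eta_\tau\cdot\nabla\gamma^\sharp|\le C_\gamma\tau\ \mbox{ on }\spec b_\tau. \label{tilt}
\end{equation}
Such elements span $I$, because the real and imaginary parts of a trigonometric polynomial vanishing on $\spec b$ also vanish there. Hence (\ref{tilt}) holds for all $\gamma\in I$.

Let $\tau\to0$ along a sequence for which $\eta_\tau\to\eta$ and $b_\tau\to b_0$ pointwise. By (\ref{tilt}), both $\gamma^\sharp$ and $\eta\cdot\nabla\gamma^\sharp$ vanish on $\spec b_0$ for every $\gamma\in I$. Moreover $b_0(0)=1$, and every finite subset of $\supp b_0$ has a translate in $\supp b$. Thus $b_0\in\mathcal{S}$, and maximality gives $I(b_0)=I$. It follows that the set of polynomials $\gamma^\sharp$, $\gamma\in I$, is mapped into itself by $\eta\cdot\nabla$. By analyticity, its common zero set $Z\supseteq\spec b$ is invariant under translation by $\R\eta$.

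Now let $b'$ be the restriction of $b$ to $\{n;\ \eta\cdot n=0\}$. It is the bounded pointwise limit of
\[
 \frac1T\int_0^Te^{it\eta\cdot n}\,b(n)\,dt\qquad(T\to\infty),
\]
so $\spec b'\subseteq Z$. Hence $b'\in\mathcal{S}$ and $I(b')=I$. Its support lies in $V\cap\eta^\perp$, which is a proper subspace of $V$ because $\eta$ is a unit vector in $V$. This contradicts the choice of $b$ and proves (\ref{dense}).

\medskip\noindent\textbf{The subgroup.} Put $H=V\cap\Z^k$ and $S=\supp b$. Then (\ref{dense}) gives (ii). As a subset of $\R^d$, the set $S$ inherits bounded density from $\supp a$. So $H$ has bounded density too, and is a discrete subgroup of $\R^d$.

Choose $\omega_0\in\spec b$. A basis of $H$ is linearly independent in $\R^d$, so the character $n\mapsto e^{in\cdot\omega_0}$ of $H$ equals $x\mapsto e^{i\theta\cdot x}$ for some $\theta\in\R^d$. The equation $\gamma*\Delta_{H,\theta}=0$ says that the sum of $\gamma(n)e^{-in\cdot\omega_0}$ over each coset of $H$ is zero. Distinct cosets define distinct characters of $V^\perp$. Therefore
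\[
 \mathfrak{q}=\{\gamma\in\F_\Gamma;\ \gamma^\sharp=0\mbox{ on }\omega_0+V^\perp\}.
\]
This ideal is prime, since analytic functions on an affine space have no zero divisors. As $b$ is supported in $V$, its spectrum is invariant under $V^\perp$ and so contains $\omega_0+V^\perp$. Hence $\mathfrak{q}\supseteq I\supseteq I(a)$, which gives (i). \eop

\subsection{Application: Universal Sampling Sets}
\begin{theorem}\label{univ}
Let $X\subseteq\R^d$ be separated. Suppose that for every weak limit $Y$ of translates of $X$ and every progression $y+\Z w$, the set $\{n\in\Z;\ y+nw\in Y\}$ has density zero. Then $X$ is admissible for every single compactly supported prefilter $0\ne\varphi\in L^2(\R^d)$.
\end{theorem}
\textit{Proof.} Otherwise some weak limit $Y$ carries a resonance $\mu$, by Proposition \ref{limit}. After a translation, $\mu(0)\neq0$. Take $\gamma$ from Theorem \ref{diff}, and let $\Gamma$ be the group generated by $\supp\gamma$. Then $a=\mu|_\Gamma$ satisfies $\gamma*a=0$, and we apply Proposition \ref{group}. We have $H\ne\{0\}$, since $\gamma\ne0$ and $\gamma*\Delta_{H,\theta}=0$.

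By (ii) and compactness, $S$ lies in a weak limit of translates of $Y$, which is also a weak limit of translates of $X$. If $0\ne w\in H$, then finitely many translates of $S$ cover $\Z w$. So $S$ has positive upper density in some translate of $\Z w$, contrary to the hypothesis. \eop

The hypothesis holds for every cut-and-project set with Euclidean internal space, bounded window and injective star map, such as the vertex set of the Ammann--Beenker tiling. There $X-X$ is locally finite, so $Y-Y\subseteq X-X$, and $X-X$ contains only finitely many multiples of any $w\ne0$. For universality properties of simple quasicrystals see \cite{MM}. Some arithmetic hypothesis is necessary. If $X$ contains arbitrarily long finite progressions with a fixed step $w$, telescoping shows that $X$ is not admissible for $\varphi=\psi-\psi(\cdot-w)$.

\section{Periodic Resonances}
The next theorem is the core of the paper. It makes no reference to a prefilter.

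\begin{theorem}\label{period}
Let $\mu\ne0$ be a bounded $\C^s$-valued comb on $\R^d$, and let $r>0$. There is a Bloch comb $\nu\ne0$ which agrees on each ball of radius $r$ with a finite linear combination of translates of $\mu$ (depending on the ball).
\end{theorem}
\textit{Proof.} Apply Lemma \ref{finite} with radius $r+2$, taking $\epsilon$ so small that $h_0*\mu\ne0$ (Lemma \ref{small}). Let $\Gamma$ be the group generated by the finitely many support points of $\mu^{(1)},\ldots,\mu^{(m)}$ in $B_{r+3}$. Choose $x_0$ with $(h_0*\mu)(x_0)\ne0$, and define a bounded comb on $\Gamma$ by
\[
 a(x)=(h_0*\mu)(x_0+x),\qquad x\in\Gamma .
\]
Proposition \ref{group}, applied to a nonzero component of $a$, yields $H$, $\theta$ and $\mathfrak{q}$.

\medskip\noindent\textbf{A periodic solution of the difference equations.} Let
\[
 \mathcal{N}=\{\gamma\in\F_\Gamma^s;\ [\gamma,a]=0\}.
\]
Consider an $s\times s$ matrix with rows in $\mathcal{N}$. Multiplication by its adjugate shows that its determinant annihilates every component of $a$, so the determinant lies in $\mathfrak{q}$. Thus $\mathcal{N}$ has rank less than $s$ over the field of fractions of $\F_\Gamma/\mathfrak{q}$. Clearing denominators in a nonzero null vector, we find $p\in\F_\Gamma^s$, with not all components in $\mathfrak{q}$, such that $[\gamma,p]\in\mathfrak{q}$ for all $\gamma\in\mathcal{N}$. In other words, the comb $p*\Delta_{H,\theta}$ is nonzero and is annihilated by $\mathcal{N}$.

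Its support lies within a bounded distance of the span of $H$. Choose a lattice $H'$ in the orthogonal complement of this span, so sparse that the $H'$-translates of the support are disjoint. With $L=H\oplus H'$, the Bloch comb $\nu'=p*\Delta_{L,\theta}$ is nonzero, and
\begin{equation}
 [\gamma,\nu']=0\qquad\forall\gamma\in\mathcal{N}. \label{kill}
\end{equation}

\noindent\textbf{The hypothesis of Lemma \ref{count}.} Let $\gamma\in\F(r+2)^s$ satisfy (\ref{loceq}). Split it into its parts $\gamma^c$ on the cosets $c$ of $\Gamma$. On $B_1$ the comb $[\gamma^c,\mu^{(i)}]$ is supported in $c$, by the definition of $\Gamma$. Hence each $\gamma^c$ satisfies (\ref{loceq}) separately, and Lemma \ref{finite} gives $[\gamma^c,h_0*\mu]=0$. Translate $\gamma^c$ into $\Gamma$ and evaluate the resulting identity on $x_0+\Gamma$. This shows that the translate belongs to $\mathcal{N}$. By (\ref{kill}) and summation over $c$, we have $[\gamma,\nu']=0$. So Lemma \ref{count}, with radius $r+2$, applies to every translate of $\nu'$.

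\medskip\noindent\textbf{Conclusion.} Choose $t_1,\ldots,t_J$ such that the balls $t_j+l+B_1$, $l\in L$, cover $\R^d$. Let $\epsilon'\le1$ be given by Lemma \ref{small} for $\nu'$. By Lemma \ref{count} there are $0\ne h_j\in\F(\epsilon'/J)$ and $q_j\in\F$ with
\[
 h_j*\nu'=q_j*\mu\ \mbox{ on }t_j+B_{r+2},\qquad j=1,\ldots,J .
\]
Put $\nu=h_1*\cdots*h_J*\nu'$. This is a Bloch comb, and it is nonzero by the choice of $\epsilon'$. Convolving the last identity with the remaining $h_i$ shows that $\nu$ agrees with an element of $\F*\mu$ on $t_j+B_{r+1}$. Translation by $l\in L$ only multiplies $\nu$ by a constant, so the same is true on $t_j+l+B_{r+1}$. Every ball of radius $r$ lies in one of these balls. \eop

\begin{corollary}\label{bloch}
Let $\varphi^1,\ldots,\varphi^n$ be $s$-tuples of compactly supported distributions on $\R^d$. If the equations $[\varphi^i,\mu]=0$ have a common solution which is a nonzero bounded comb, then they have one which is a nonzero Bloch comb.
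\end{corollary}
\textit{Proof.} Let all supports lie in $B_R$, and apply Theorem \ref{period} with $r=R+1$. On each unit ball, $[\varphi^i,\nu]$ equals $q*[\varphi^i,\mu]=0$ for some $q\in\F$. \eop

For a single prefilter, the finite union of cosets carrying a Bloch comb can be replaced by one lattice. We use reduction modulo a prime, which is the elementary step behind the Skolem--Mahler--Lech theorem.

\begin{lemma}\label{modp}
Let $u(\xi)=\sum_{j=1}^JQ_j(\xi)e^{-ix_j\cdot\xi}$ with polynomials $Q_j$, and let $L$ be a lattice. If $u(\xi_0)\ne0$, then there is $N\in\mathbb{N}$ such that $u$ has no zero on $\xi_0+NL^*$.
\end{lemma}
\textit{Proof.} In a basis of $L^*$, the restriction of $u$ to $\xi_0+L^*$ takes the form $\sum_jP_j(n)z_{j1}^{n_1}\cdots z_{jd}^{n_d}$, $n\in\Z^d$. Consider the subring of $\C$ generated by the coefficients of the polynomials $P_j$, the numbers $z_{ji}^{\pm1}$, and $1/u(\xi_0)$. Its quotient by a maximal ideal is a field which is finitely generated as a ring, and is therefore finite \cite[Ch.~7, Exercise 6]{AM}. If this field has $\kappa$ elements, put $N=\kappa(\kappa-1)$. Then every value of $u$ on $\xi_0+NL^*$ is congruent to the unit $u(\xi_0)$. \eop

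\section{Sampling Theorem}
We can now answer the question of the introduction.

\begin{theorem}[Stability Criterion]\label{stab}
Let $\varphi_1,\ldots,\varphi_s\in L^2(\R^d)$ have compact support. The following are equivalent:

(a) Every periodic pattern is admissible.

(b) Every separated pattern is admissible.

(c) For each $\delta>0$, all $\delta$-separated patterns satisfy (\ref{riesz}) with common bounds.

(d) $\varphi$ has no resonance.

\noindent If $s=1$, they are also equivalent to each of the following:

(e) Every lattice is admissible.

(f) $\hat\varphi$ vanishes identically on no coset of a lattice in $\R^d$.
\end{theorem}
\textit{Proof.} By Corollary \ref{bloch} and Proposition \ref{limit}(b), (a) implies (d). By Proposition \ref{limit}(a), (d) implies (c). Clearly (c) implies (b), and (b) implies (a).

Let $s=1$. Then (a) implies (e). If $\hat\varphi=0$ on $\theta+L^*$, then $\Delta_{L,\theta}$ is a resonance by (\ref{poisson}), and $L$ is not admissible. So (e) implies (f).

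Finally, suppose that (d) fails. By Corollary \ref{bloch} there is a resonance $p*\Delta_{L,\theta}$. Then $\hat\varphi\hat p=0$ on $\theta+L^*$. Since the comb is nonzero, $\hat p(\xi_0)\ne0$ for some $\xi_0\in\theta+L^*$. Lemma \ref{modp} shows that $\hat\varphi=0$ on some coset $\xi_0+NL^*$, so (f) fails. \eop

On the line, (e) is the condition $\mathbf{\Lambda}=\R_+$ in the notation of \cite{Ham}.

\medskip\noindent\textbf{Remark 1} In Theorem \ref{period} and Corollary \ref{bloch}, bounded density cannot be weakened to local finiteness. Kurasov and Sarnak \cite{KS} give $\gamma\in\F$, $d=1$, such that the zero set $Z$ of $\hat\gamma$ is real, separated and contains no progression, while the inverse Fourier transform $\mu$ of $\sum_{z\in Z}\delta_z$ is a measure with locally finite support. The weights of $\mu$ are, up to a constant, mean values of exponentials over $Z$, so they are bounded. The function $\varphi=\gamma*(e^x\chi_{[0,1]})$ satisfies (f), although $\varphi*\mu=0$.

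\medskip
Let $s=1$ and $\varphi\ne0$. Since $\hat\varphi\ne0$ almost everywhere, $\boldsymbol{P}_\varphi$ is injective. As in \cite{Ham}, its range $\mathcal{P}_\varphi$ carries the norm $\|\boldsymbol{P}_\varphi f\|_\varphi=\|f\|$, the autocorrelation is $\Phi=\boldsymbol{P}_\varphi\varphi$, and the soft bandwidth is given by $\sigma^2(\varphi)=\|\varphi\|^{-2}\int|\xi|^2|\hat\varphi(\xi)|^2d\xi$. Let $\mathcal{R}_X(\varphi)$ be the closed span in $\mathcal{P}_\varphi$ of the functions $\Phi(\cdot-x)$, $x\in X$.

\begin{theorem}[Sampling Theorem for Separated Sets]\label{sampling}
Let $\varphi\in L^2(\R^d)$ have compact support and satisfy (f), and let $\delta>0$. There are $C,\alpha>0$ such that every nonempty $\delta$-separated set $X$ has interpolating functions $\Phi_x\in\mathcal{R}_X(\varphi)$ with
\[
 \Phi_x(x')=\delta_{xx'}\quad(x,x'\in X),\qquad|\Phi_x(t)|\le Ce^{-\alpha|t-x|}\quad(t\in\R^d).
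\]
For every $g\in\mathcal{P}_\varphi$ the series $\tilde g=\sum_{x\in X}g(x)\Phi_x$ converges in $\mathcal{P}_\varphi$ and uniformly to the orthogonal projection of $g$ onto $\mathcal{R}_X(\varphi)$. If $\sigma(\varphi)<\infty$, then
\begin{equation}
 |g(t)-\tilde g(t)|\le\sigma(\varphi)\operatorname{dist}(t,X)\,\|\varphi\|\,\|g\|_\varphi . \label{err}
\end{equation}
\end{theorem}
\textit{Proof.} Write $\varphi^x=\varphi(\cdot-x)$. By Theorem \ref{stab}(c), the Gram matrix $G=(\Phi(x-y))_{x,y\in X}$ has its spectrum in $[A_1,A_2]$, where $0<A_1<A_2$ depend only on $\varphi$ and $\delta$. Its entries vanish for $|x-y|\ge2R$. As is standard for band matrices \cite{DMS}, the series $G^{-1}=A_2^{-1}\sum_{n\ge0}(1-G/A_2)^n$ gives
\[
 |G^{-1}(y,x)|\le A_1^{-1}(1-A_1/A_2)^{|x-y|/2R}.
\]
The dual Riesz basis is $\psi^x=\sum_yG^{-1}(y,x)\varphi^y$. Put
\[
 \Phi_x=\boldsymbol{P}_\varphi\psi^x=\sum_yG^{-1}(y,x)\Phi(\cdot-y).
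\]
Biorthogonality gives the interpolation property. The decay follows because $\Phi$ is bounded and supported in $B_{2R}$.

If $g=\boldsymbol{P}_\varphi f$, then $\tilde f=\sum_xg(x)\psi^x$ is the orthogonal projection of $f$ onto the closed span of the $\varphi^x$. Applying the isometry $\boldsymbol{P}_\varphi$ gives convergence in norm. Uniform convergence follows from the bound $|u(t)|\le\|\varphi\|\|u\|_\varphi$ for $u\in\mathcal{P}_\varphi$. Finally, for every $x\in X$,
\[
 g(t)-\tilde g(t)=\langle f-\tilde f,\varphi^t-\varphi^x\rangle,\qquad\|\varphi^t-\varphi^x\|\le|t-x|\,\sigma(\varphi)\|\varphi\|,
\]
which yields (\ref{err}). \eop

\subsection{Instances of the Stability Criterion}
\noindent1) \textit{B-splines.} The Fourier transform of a cardinal B-spline vanishes on $2\pi\Z\setminus\{0\}$. This set contains the cosets $2\pi+2\pi\ell\Z$, $\ell\ge2$, which account for the exceptional intervals $1/\ell$ in \cite{Ham}. By Theorem \ref{stab}, every compactly supported prefilter that fails on some separated set has a defect of this kind. B-splines remain stable on the sets of Theorem \ref{univ}.

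\medskip\noindent2) \textit{A separable window.} Let $\varphi(x)=\prod_{i=1}^d(1-x_i^2)_+$. Then $\hat\varphi(\xi)=0$ exactly when some coordinate of $\xi$ lies in $Z=\{t\ne0;\ \tan t=t\}$. These hyperplanes meet every large ball, so the Ingham--Kahane inequalities cover only sparse sampling sets.

The points of $Z$ are distinct modulo $\pi$ and tend to $\pi/2$ modulo $\pi$. Hence $Z$ meets a progression in a finite set if the step lies in $\pi\mathbb{Q}$. Otherwise it meets the progression in a set of density zero, by equidistribution. Every coset of a lattice contains a progression whose step has no zero coordinate, so (f) holds. Theorem \ref{sampling} therefore applies to all separated sets in $\R^d$, with $\sigma^2(\varphi)=5d/2$.

\medskip\noindent3) \textit{Derivative sampling.} Let $\psi$ have compact support, belong to the Sobolev space $H^1(\R^d)$ and satisfy (f). Consider the bank $(\psi,\partial_1\psi,\ldots,\partial_d\psi)$. A resonance $\nu=(p_0,\ldots,p_d)*\Delta_{L,\theta}$ would give
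\[
 \hat\psi(\xi)\Big(\hat p_0(\xi)+i\sum_{j=1}^d\xi_j\hat p_j(\xi)\Big)=0\ \mbox{ on }\theta+L^*.
\]
The second factor does not vanish on the whole coset, because the distribution $\nu_0+\sum_j\partial_j\nu_j$ is nonzero. By Lemma \ref{modp} this contradicts (f). So by Corollary \ref{bloch} there is no resonance at all. The filtered signal and its partial derivatives may thus be sampled on any $d+1$ separated sets, and the resulting pattern is admissible.

\medskip\noindent4) \textit{Tiles.} Let a bounded measurable set $\Omega$ tile $\R^d$ by translation along $X$, that is, $\chi_\Omega*\mu=1$ almost everywhere for $\mu=\sum_{x\in X}\delta_x$. The set $X$ is separated, since $\Omega$ overlaps its small translates in positive measure. For small $t\ne0$, the comb $\mu-\delta_t*\mu$ is a resonance of $\chi_\Omega$. Hence $\hat\chi_\Omega$ vanishes on a coset of a lattice, even if $\Omega$ has no periodic tiling. In addition, Theorem \ref{diff} applied to $\partial_1\chi_\Omega$ shows that $\gamma*\mu=0$ for some finitely supported $\gamma\ne0$. So every translational tiling of $\R^d$ by a bounded measurable set satisfies a nontrivial finite difference equation.

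\begin{thebibliography}{99}
\bibitem{AK} L. Alon and M. Kummer, A characterization of uniformly discrete crystalline measures with unit weights, arXiv:2611.24286.
\bibitem{AM} M. F. Atiyah and I. G. Macdonald, \textit{Introduction to Commutative Algebra}, Addison-Wesley, 1969.
\bibitem{Bar} L. Bartholdi, Amenability of groups is characterized by Myhill's theorem (with an appendix by D. Kielak), \textit{J. Eur. Math. Soc.} 21 (2019), 3191--3197.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \textit{Math. Comp.} 43 (1984), 491--499.
\bibitem{GMO} L. Golinskii, M. Malamud and L. Oridoroga, Schoenberg matrices of radial positive definite functions and Riesz sequences in $L^2(\R^n)$, arXiv:1403.2234.
\bibitem{GT} R. Greenfeld and T. Tao, A counterexample to the periodic tiling conjecture, \textit{Ann. of Math.} 200 (2024), 301--363.
\bibitem{GOR} K. Gr\"ochenig, J. Ortega-Cerd\`a and J. L. Romero, Deformation of Gabor systems, \textit{Adv. Math.} 277 (2015), 388--425.
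\bibitem{Ham} E. Hammerich, A generalized sampling theorem for frequency localized signals, arXiv:0707.0285.
\bibitem{Hor} L. H\"ormander, \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{JM} R.-Q. Jia and C. A. Micchelli, Using the refinement equations for the construction of pre-wavelets II: Powers of two, in \textit{Curves and Surfaces}, Academic Press, 1991, 209--246.
\bibitem{Kah} J.-P. Kahane, Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires, \textit{Ann. Sci. \'Ecole Norm. Sup.} 79 (1962), 93--150.
\bibitem{KaS} J. Kari and M. Szabados, An algebraic geometric approach to Nivat's conjecture, \textit{Inform. and Comput.} 271 (2020), 104481.
\bibitem{KL} M. N. Kolountzakis and J. C. Lagarias, Structure of tilings of the line by a function, \textit{Duke Math. J.} 82 (1996), 653--678.
\bibitem{KS} P. Kurasov and P. Sarnak, Stable polynomials and crystalline measures, \textit{J. Math. Phys.} 61 (2020), 083501.
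\bibitem{LO} N. Lev and A. Olevskii, Fourier quasicrystals and discreteness of the diffraction spectrum, \textit{Adv. Math.} 315 (2017), 1--26.
\bibitem{MM} B. Matei and Y. Meyer, Simple quasicrystals are sets of stable sampling, \textit{Complex Var. Elliptic Equ.} 55 (2010), 947--964.
\bibitem{OU} A. Olevskii and A. Ulanovskii, Fourier quasicrystals with unit masses, arXiv:2009.12810.
\bibitem{Pap} A. Papoulis, Generalized sampling expansion, \textit{IEEE Trans. Circuits Syst.} 24 (1977), 652--654.
\bibitem{UZ} A. Ulanovskii and I. Zlotnikov, Stability of shifts, interpolation, and crystalline measures, arXiv:2410.08682.
\bibitem{Unser} M. Unser, Sampling---50 years after Shannon, \textit{Proc. IEEE} 88 (2000), 569--587.
\bibitem{Wei} D. Wei, Fourier quasicrystals with positive integer masses are sections of Lee--Yang cycles, arXiv:2610.10652.
\end{thebibliography}

\end{document}
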